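# On the Mutual Information Attainable With $N$ Mass Points on Memoryless Noncoherent Rayleigh-Fading Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Memoryless noncoherent Rayleigh-fading channels with i.i.d. coefficients, a fixed number of antennas and an average power constraint are studied when the input magnitude may take at most $N$ values. It is shown that, at each signal to noise ratio (SNR), the first-order conditions have at most one solution with $N$ mass points, one of them at the origin, and that this solution is the best $N$-point input. For $N=2$ this proves a conjecture of de la Kethulle de Ryhove, Marina and Øien. Their single-antenna formula is found to equal the capacity up to about $-3.4$ dB, rather than $0$ dB.

With $L=\log(1+\mathrm{SNR})$, the maximum attainable mutual information is then determined to within $O(\log L/L)$ as $L\to\infty$, uniformly in $N$. Its distance to the capacity is $\exp(-(2\pi^2+o(1))N/L)$ when in addition $N/L\to\infty$ and $N=o(L^2/\log L)$. The exponent of this distance is also found just above the SNR at which $N$ points cease to achieve capacity.

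## 1. Introduction

When the fading changes too quickly to be estimated, information must be carried by the magnitude of the signal, and a practical transmitter uses only a few magnitudes. It is then natural to ask how $N$ magnitudes should be chosen, and how much rate is lost by using no more.

For the single-antenna Rayleigh channel with an average power constraint, Abou-Faycal, Trott and Shamai [2] proved that the capacity-achieving magnitude has finitely many mass points. They observed numerically that two suffice at low SNR. De la Kethulle de Ryhove, Marina and Øien [1] expressed the two-point mutual information through hypergeometric functions. They deduced a capacity formula up to about $0$ dB, and a lower bound beyond, in terms of a root of one equation. Both the range of validity and the uniqueness of the root rest on numerical evidence, and the low-SNR analysis in [3] likewise takes two-point optimality from [2]. Favano *et al.* [4] studied the optimal support under joint peak and average constraints. Lapidoth and Moser [5] found the high-SNR capacity to within $o(1)$, with no restriction on the number of points.

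More is known for the peak-limited Gaussian channel, where Dytso *et al.* [6] bounded the support by counting zeros. Fan *et al.* [7] proved that its capacity-achieving input gains one point at each of a sequence of thresholds. Barletta and Dytso [8] found, up to constant factors, the number of points needed for a polynomially small loss.

Our subject is the range in which $N$ points do *not* achieve capacity, so that concavity of the mutual information no longer certifies optimality. The contributions are:

1. uniqueness of the stationary $N$-point input at every SNR at which it exists (Theorem 1), which settles the question left open in [1];
2. a high-SNR formula for the best $N$-point rate, uniform in $N$ (Theorem 2);
3. the exact exponent of the loss at high SNR for $L\ll N\ll L^2/\log L$ (Theorem 3);
4. the exact exponent of the loss near the SNR at which it becomes positive (Theorem 4).

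Several tools have antecedents. Lemma 1 and the thresholds in Theorem 1(c), which we need along the way, are counterparts of results in [7, Sec. 2]. Appendix B extends a device from that section to inputs that do not achieve capacity, and Appendix C adapts [7, Lemma 3.1]. Lemma 4 is an entropy version of the optimality of equidistant nodes in periodic quadrature [9]. Theorem 3 uses an averaging argument in the style of Newman [10] and moment matching as in [11].

Sec. 2 describes the model, Sec. 3 treats stationary inputs, Sec. 4 evaluates the loss, and Sec. 5 concludes. Logarithms are natural and zeros are counted with multiplicity. The zero-counting rules (Z1)–(Z3) are given in Appendix A.

## 2. Channel Model

The channel is $\mathbf V=\mathbf A\mathbf U+\mathbf W$, with $m\ge1$ receive antennas and any number of transmit antennas. The entries of $\mathbf A$ and $\mathbf W$ are i.i.d. $\mathcal N_{\mathbb C}(0,1)$, are redrawn at each use, and are unknown at both ends. The case treated in [1] is $m=1$.

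Put $S=(1+\|\mathbf U\|^2)^{-1}\in(0,1]$ and $Z=\|\mathbf V\|^2$. Then $I(\mathbf U;\mathbf V)=I(S;Z)$ and $Z=Z_0/S$, where $Z_0$ is an independent Gamma$(m,1)$ variable. We write
$$W_s(z)=\frac{s^mz^{m-1}e^{-sz}}{\Gamma(m)},\qquad \mathcal L[u](s)=\int_0^\infty W_s(z)u(z)\,dz,$$
and note that $s\frac{d}{ds}\mathcal L[u]=-\mathcal L[zu']$.

An *input* is a law $P$ of $S$. Its mutual information is $I(P)$ and its SNR is $\rho(P)=\mathbb E[1/S]-1$. The capacity $C(\rho)$ is the supremum of $I(P)$ subject to $\rho(P)\le\rho$, and $C_N(\rho)$ is the supremum over such inputs with at most $N$ mass points. Widely separated points give $I\to\log N$, so $C$ is unbounded.

Let $P$ have masses $p_i>0$ at $s_1>\dots>s_N$. The output density is $f=z^{m-1}g/\Gamma(m)$, where $g(z)=\sum_iw_ie^{-s_iz}$ and $w_i=p_is_i^m$. Then $I(P)=\sum_ip_iD(s_i)$, with
$$D(s)=D(W_s\|f)=m\log s-m-\mathcal L[\log g](s).$$

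Under small complex changes of the $p_i$ and $s_i$, the function $g(z)e^{s_Nz}$ stays in a compact subset of the right half-plane for all $z\ge0$. Hence $I$ and $D$ are analytic in these parameters and may be differentiated under the integral sign. Moving mass from $s_1$ to $s_i$ changes $I$ at the rate $D(s_i)-D(s_1)$, and
$$\frac{\partial I}{\partial s_i}=p_iD'(s_i),\qquad sD'(s)=\mathcal L\big[z(s-\bar s(z))\big](s),\qquad \bar s=-g'/g. \tag{1}$$
For $N\ge2$ we have $s_N<\bar s<s_1$, and so $D'(s_N)<0$. Multiplying all the $s_i$ by a common factor leaves $I$ unchanged.

## 3. Stationary Inputs With $N$ Mass Points

### 3.1 The First-Order Conditions

For a finite input and a real number $\lambda$, define
$$K(s)=\mu+\frac{m\lambda}{s}-D(s),$$
where $\mu$ is chosen so that $K(1)=0$. This function is holomorphic for $\operatorname{Re}s>0$. Let $H_m$ be the differential entropy of $\log Z_0$, and let $M=e^{\mu+H_m}$. Then
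$$K=\mathcal L[k],\qquad k(z)=\log\big(Mzf(z)\big)+\lambda z. \tag{2}$$
Since $w_N\le g(z)e^{s_Nz}\le1$, we have, uniformly in $s>0$ and locally uniformly in $(P,\lambda)$,
$$K(s)=m\log\frac1s+\frac{m(\lambda-s_N)}{s}+O(1). \tag{3}$$

If $\lambda>0$, then $k$ has the sign of the Laplace transform of
$$\sum_iw_i\delta_{s_i}-c\,(s-\lambda)^{m-1}1_{s>\lambda}\,ds$$
for some $c>0$. Applying (Z1) to this measure and then to $k$ gives
$$\#\{\text{zeros of }K\text{ in }(0,\infty)\}\le 2\,\#\{i:s_i>\lambda\}+1_{s_N\le\lambda}\le2N. \tag{4}$$

We call $P$ *stationary with multiplier $\lambda$* if
$$s_1=1,\qquad K(s_i)=K'(s_i)=0\quad(2\le i\le N). \tag{5}$$
These are the Lagrange conditions for maximising $I$ at fixed SNR with one point at zero magnitude. They say that $I-m\lambda\rho$ has zero gradient in $\xi=(p_2,\dots,p_N,s_2,\dots,s_N)$. We call a stationary input *critical* if $\lambda=s_N$. For $N=1$ this means $P=\delta_1$ and $\lambda=1$.

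For $N\ge2$, (1) and $K'(s_N)=0$ give $0<\lambda<1$. Scale invariance gives $\sum_ip_is_iD'(s_i)=0$. A stationary input with SNR $\rho$ therefore satisfies
$$I(P)=\mu+m\lambda(1+\rho)=D(1)+m\lambda\rho,\qquad p_1K'(1)=-m\lambda(1+\rho). \tag{6}$$
Any input $P'$, with finite SNR $\rho'$ and output density $f'$, satisfies $I(P')=\int D\,dP'-D(f'\|f)$. Consequently
$$I(P)-I(P')=m\lambda(\rho-\rho')+\int K\,dP'+D(f'\|f). \tag{7}$$

**Lemma 1.** *Let $P$ be stationary with $N\ge2$ points. Then $s_{N-1}>\lambda$, and:*

*(a) If $\lambda\ge s_N$, then $K$ has exactly $2N-1$ zeros and $K\ge0$ on $(0,1]$. The input $P$ is the only maximiser of $I-m\lambda\rho$ among all inputs, and it achieves capacity.*

*(b) If $\lambda<s_N$, then $K$ has exactly $2N$ zeros. The additional zero $\tau$, which may coincide with some $s_i$, is the only sign change of $K$ in $(0,1)$. Some input with $N+1$ points and the same SNR has larger mutual information.*

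*Proof.* Conditions (5) supply $2N-1$ zeros, so (4) forces $s_{N-1}>\lambda$. By (6), $K$ is positive just to the left of $1$.

In case (a), (4) allows no further zero, so $K\ge0$ on $(0,1]$. The remaining claims follow from (7), because an output density determines its input.

In case (b), (3) gives $K(0+)=-\infty$. This requires a sign change $\tau$, and (4) then allows no other zero. Take $r<\tau$ with $K(r)<0$, and let
$$P'=P+\varepsilon(\delta_r+\alpha_1\delta_1+\alpha_N\delta_{s_N}),$$
where $\alpha_1,\alpha_N=O(1/r)$ are chosen to preserve the total mass and the SNR. Then $f'/f=1+\varepsilon W_r/f+O(\varepsilon/r)$.

The function $\varphi(x)=(1+x)\log(1+x)-x$ is convex and satisfies $\varphi(x)\le x\log(1+x)\le x^2$. We insert $\varphi(x+x')\le\frac12\varphi(2x)+\frac12\varphi(2x')$ in $D(f'\|f)=\int f\varphi(f'/f-1)$. For small $\varepsilon/r$, (7) then gives
$$I(P')-I(P)\ge-\varepsilon K(r)-\varepsilon\,\mathcal L\big[\log(1+2\varepsilon W_r/f)\big](r)-O(\varepsilon^2/r^2), \tag{8}$$
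locally uniformly in $P$. The second term is $o(\varepsilon)$ by dominated convergence, so the right side is positive for small $\varepsilon$. ∎

### 3.2 Uniqueness

The next lemma is proved in Appendix B.

**Lemma 2.** *At a stationary input with $N\ge2$, the Hessian $\mathbf H$ of $I-m\lambda\rho$ in $\xi$ is nonsingular. The nearby stationary inputs therefore form an analytic curve $\xi(\lambda)$. At a critical input, $ds_N/d\lambda<1$.*

**Lemma 3.** *Consider a sequence of stationary inputs with $N\ge2$ points whose multipliers tend to $\lambda>0$. Along a subsequence, one of the following holds:*

*(i) the inputs converge to a stationary $N$-point input with multiplier $\lambda$;*

*(ii) $s_N\to0$, and the inputs and their SNRs converge to a critical $(N-1)$-point input with multiplier $\lambda$ and to its SNR.*

*Proof.* By (6) and $I\le\log N$, both $\rho$ and $\mu$ are bounded. We may assume that all parameters converge. Since
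$$(1+\rho)^{-m}e^{-z}\le g(z)\le1, \tag{9}$$
the functions $K$ converge locally uniformly on $\operatorname{Re}s>0$. By Lemma 1, only $s_N$ can tend to zero, and in that case $p_N\le(1+\rho)s_N\to0$.

Suppose $s_N$ has a positive limit. By Hurwitz's theorem the limiting $K$ has at least $2N-1$ zeros. By (4), the limiting input has $N$ distinct points of positive mass, which is (i).

If $s_N\to0$, at least $2N-3$ zeros survive. The limit is therefore stationary with $N-1$ points, and $s_{N-1}\ge\lambda$. Lemma 1(a) eventually applies along the sequence, so the limiting $K$ is nonnegative on $(0,1]$. Now (3) forces $s_{N-1}=\lambda$. The second identity in (6) shows that the SNRs converge to the SNR of the limit. ∎

**Theorem 1.** *There are numbers $0=\rho_1<\rho_2<\cdots$, depending only on $m$ and tending to infinity, such that the following holds for all $N\ge2$ and $\rho>0$.*

*(a) A stationary $N$-point input with SNR $\rho$ exists if and only if $\rho>\rho_{N-1}$, and it is then unique.*

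*(b) It is the only maximiser in the definition of $C_N(\rho)$, and it depends analytically on $\rho$.*

*(c) It achieves capacity if and only if $\lambda\ge s_N$, which holds if and only if $\rho\le\rho_N$.*

*Proof.* We use induction on $N$. We also prove that there is exactly one critical $N$-point input, whose multiplier and SNR we call $\lambda_N$ and $\rho_N$. For $N=1$ this holds with $\lambda_1=1$ and $\rho_1=0$.

*Existence.* Let $\rho>\rho_{N-1}$. Along a maximising sequence for $C_N(\rho)$, points with $s_i\to0$ have $p_i\to0$. By the chain rule, their contribution to $I$ vanishes. Hence a maximiser exists, and it has at least two points.

By (1), decreasing its smallest point increases $I$, so every maximiser uses all the power. Its largest point is $1$, since otherwise rescaling would save power at no cost. It is therefore stationary. If it had fewer than $N$ points, the induction hypothesis and Lemma 1(b) would allow us to improve it. So every maximiser is a stationary $N$-point input with SNR $\rho$.

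*A single curve.* By Lemma 2, each stationary $N$-point input lies on a maximal curve $\xi(\lambda)$, defined on an interval $(\lambda_-,\lambda_+)\subset(0,1)$. At a positive endpoint, alternative (i) of Lemma 3 would extend the curve. Thus (ii) holds there, and the endpoint equals $\lambda_{N-1}$.

It follows that $\lambda_+=\lambda_{N-1}$ and $\lambda_-=0$. Moreover $s_N\to0$ and $\rho\to\rho_{N-1}$ as $\lambda\uparrow\lambda_{N-1}$. Near this endpoint, Lemma 1(a) identifies $\xi(\lambda)$ as the unique maximiser of $I-m\lambda\rho$. Any two maximal curves thus agree there, and hence everywhere by Lemma 2.

*Monotonicity.* Near $\lambda_{N-1}$, the matrix $\mathbf H$ is a nonsingular Hessian at a maximum, so it is negative definite. Since it is never singular, it is negative definite along the whole curve. Therefore
$$\frac{d\rho}{d\lambda}=m\,\nabla\rho^{\mathsf T}\mathbf H^{-1}\nabla\rho<0.$$
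Together with the existence step, this proves (a) and (b).

*The threshold.* Since $C$ is unbounded, $\sup_P\,(I-m\lambda\rho)>\log N$ for small $\lambda$. Lemma 1(a) then shows that $s_N>\lambda$ for small $\lambda$. The function $s_N-\lambda$ is negative near $\lambda_{N-1}$, and by Lemma 2 it has negative derivative at each zero. It therefore has exactly one zero $\lambda_N$, and (c) follows from Lemma 1.

Finally, suppose the $\rho_N$ were bounded. By (7), $C(\rho')\le C(\rho_N)+m\lambda_N\rho'$ for all $\rho'$, so $\inf_N\lambda_N>0$. The functions $K$ of the critical inputs would then have $2N-1$ zeros in a fixed compact interval. By (6) and (9) they form a normal family and satisfy $K(s)\le c-m\log s$ for $s\ge1$, so no limit vanishes identically. This contradicts Hurwitz's theorem. ∎

### 3.3 Two Mass Points and One Antenna

Let $m=1$. Give the nonzero point the power $x>\rho$ and the probability $a_2=\rho/x$, and define
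$$\beta=\frac{\rho}{(1+x)(x-\rho)},\qquad A_j=\int_0^\infty\frac{u^je^{-u/x}}{1+\beta e^u}\,du\quad(j=0,1).$$
Here $s_2=1/(1+x)$ and $\bar s(z)=s_2+(1-s_2)/(1+\beta e^{(1-s_2)z})$. Integration by parts and (1) give
$$D(1)=-\log g(0)-\beta A_0,\qquad D(s_2)=\log\frac{s_2}{g(0)}+A_0,\qquad -s_2^2D'(s_2)=\frac{s_2A_1}{x}.$$
At a stationary input the last quantity is $\lambda$. Thus the equation $\partial I/\partial a_2=0$ of [1], taken at fixed SNR, is equivalent to
$$\Psi:=(1+\beta)A_0-\frac{A_1}{1+x}-\log(1+x)=0.$$

**Corollary 1.** *For $m=1$ and every $\rho>0$, the equation $\Psi=0$ has exactly one root $x>\rho$. At this root,*
$$C_2(\rho)=\frac{\rho A_0}{1+x}-\frac\rho x\log(1+x)-\log\Big(1-\frac{\rho}{1+x}\Big).$$
*This equals $C(\rho)$ if and only if $A_1\ge x$, that is, if and only if $\rho\le\rho_2$. Moreover $0.457<\rho_2<0.459$.*

*Proof.* Everything except the numerical bounds follows from Theorem 1. For $x>1$ and $\beta<1$, write the integral $A_0$ in terms of a beta integral and a geometric series, as in [1]. Together with $A_1=x^2\partial_xA_0$ at fixed $\beta$, this gives
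$$A_0=x-\frac{\pi\beta^{1/x}}{\sin(\pi/x)}-\sum_{j\ge1}\frac{(-\beta)^j}{j-1/x},$$
$$A_1=x^2+\frac{\pi\beta^{1/x}}{\sin(\pi/x)}\Big(\log\beta-\pi\cot\frac\pi x\Big)+\sum_{j\ge1}\frac{(-\beta)^j}{(j-1/x)^2}.$$
At the points below, four terms of each alternating series leave an error under $10^{-9}$. The last three columns are rounded.

| $x$ | $\log(1/\beta)$ | $10^5\,\Psi$ | $10^4(A_1-x)$ | $\rho$ |
|---|---|---|---|---|
| 4.545 | 3.9025 | −10 | 4 | 0.4576 |
| 4.545 | 3.9035 | 2 | 19 | 0.4572 |
| 4.547 | 3.9015 | −8 | −18 | 0.4584 |
| 4.547 | 3.9025 | 5 | −3 | 0.4580 |

At fixed $x$, both $A_1$ and $\rho$ are monotone in $\beta$. The first two rows therefore enclose a stationary input with $A_1>x$ and $\rho>0.457$. The last two enclose one with $A_1<x$ and $\rho<0.459$. ∎

## 4. Maximum Attainable Mutual Information and Distance to Capacity

In Secs. 4.1 and 4.2 we use the variables $t=\log(1/s)\ge0$ and $Y=\log Z$. The channel becomes $Y=t+Y_0$, where $Y_0$ has density
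$$G(y)=\frac{e^{my-e^y}}{\Gamma(m)},\qquad \int G(y)e^{i\omega y}dy=\frac{\Gamma(m+i\omega)}{\Gamma(m)}.$$
We put $L=\log(1+\rho)$. The letter $c$ denotes positive constants that may depend on $m$ and may change from line to line.

### 4.1 Case I: High SNR and Arbitrary $N$

For $h>0$, define
$$\Theta_h(y)=h\sum_{j\in\mathbb Z}G(y-jh),\qquad \Delta(h)=\frac1h\int_0^h\Theta_h\log\Theta_h\,dy=\mathbb E\log\Theta_h(Y_0).$$

**Lemma 4.** *Let $P$ be a probability measure with at most $N$ atoms on the circle $\mathbb R/T\mathbb Z$. The density $F=G*P$ on the circle has entropy at most $\log T-\Delta(T/N)$. Equality holds exactly when $P$ is uniform on $N$ equally spaced points.*

*Proof.* By compactness there is an entropy maximiser, with $n\le N$ atoms $t_i$. Let $U(t)=\mathbb E\log F(t+Y_0)$ and $u=\int_0^TF\log F$. The first-order conditions are $U(t_i)=u$ and $U'(t_i)=0$.

The function $\log F-u$ has the sign of $G*(P-e^u\,dt)$. Two applications of (Z3) show that $U-u$ has at most $2n$ zeros. It thus has a double zero at each atom, no other zero, and constant sign elsewhere. By Jensen's inequality, the mean of $U$ is at most $-\log T\le u$. Hence $U<u$ away from the atoms. Moving a small mass to a new point would then increase the entropy, so $n=N$.

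Let $a_0$ be the smallest gap between neighbouring atoms. For $0<a<a_0$, the function $U(t)-U(t-a)$ is positive at each $t_i$ and negative at each $t_i+a$, so it has at least $2N$ zeros. By Hurwitz's theorem, $U(t)-U(t-a_0)$ has at least $2N$ zeros or vanishes identically.

Let $\sigma$ be the difference between $P$ and its translate by $a_0$. It has at most $2N-1$ atoms, and $\log F(y)-\log F(y-a_0)$ has the sign of $G*\sigma$. If $\sigma\ne0$, two applications of (Z3) allow at most $2N-1$ zeros. Thus $\sigma=0$, so $P$ is uniform and equally spaced. Then $F$ is a translate of $\Theta_{T/N}/T$, which has the stated entropy. ∎

Lemma 4 gives $\Delta(T/N')>\Delta(T/N)$ whenever $N'<N$. Since $\Delta$ is continuous, it is strictly increasing. Also $\Delta(0+)=0$, and $\Delta(h)\ge\log h-H_m$ because $\Theta_h\ge hG$. So $\Delta$ is a bijection of $(0,\infty)$.

**Theorem 2.** *For all $N\ge1$ and $L\ge2$,*
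$$0\le C_N(\rho)-\Big[\log L-H_m-\Delta\Big(\frac LN\Big)\Big]\le c\,\frac{\log L}{L},$$
*where $c$ depends only on $m$. Consequently $C(\rho)-C_N(\rho)=\Delta(L/N)+O(\log L/L)$, uniformly in $N$.*

*Proof.* Let $h=L/N$, and take $t$ uniform on $\{0,h,\dots,(N-1)h\}$. This input meets the power constraint. Extending the sum in its output density to the whole lattice gives
$$H(t\mid Y)\le\mathbb E\log\frac{\Theta_h(Y_0)}{hG(Y_0)}=\Delta(h)-\log h+H_m.$$
Since $I=\log N-H(t\mid Y)$, the lower bound follows.

Now take any admissible input with at most $N$ points. Let $T=L+2\log L$ and $Q=\lfloor(Y+\log L)/T\rfloor$. For $y\ge0$, Markov's inequality gives $\Pr(Y\ge y)\le me^{L-y}$, and $t\ge0$ gives $\Pr(Y<-y)\le e^{-y}$. Hence $\mathbb E|Q|=O(1/L)$, and so $H(Q)=O(\log L/L)$. By Lemma 4, the differential entropy of $Y$ is at most
$$\log T-\Delta(T/N)+H(Q).$$
Subtracting $H_m$ and using $\Delta(T/N)\ge\Delta(L/N)$ gives the upper bound.

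For fixed $\rho$, Theorem 1 gives $C_N=C$ for large $N$. Letting $N\to\infty$ and subtracting proves the last claim. ∎

The limit $N\to\infty$ recovers the fading number $-H_m$ of [5].

### 4.2 Case II: High SNR and $N/L\to\infty$

In this range the loss can be far smaller than the error term in Theorem 2. We therefore compare directly with the capacity-achieving input $P$. With its parameters $\lambda$ and $M$, put
$$\ell=\log\frac1\lambda,\qquad \Phi=M\,G*P,\qquad \nu=(MP-dt)\big|_{[0,\ell]},\qquad d(t)=\min(t,\ell-t).$$
By Lemma 1, all mass points but one lie in $[0,\ell)$. The following lemma, proved in Appendix C, shows that $P$ acts like a uniform distribution in the interior of this interval.

**Lemma 5.** *For large $\rho$ we have $\ell=L+O(\log L)$, $\lambda\rho\le L$, $\ell/c\le M\le c\ell$, and*
$$c\,\Phi(y)\ge\begin{cases}e^{my},&y<0,\\ 1,&0\le y\le\ell,\\ \exp(-ce^{y-\ell}),&y>\ell.\end{cases} \tag{10}$$
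*There is also a constant $c_0>0$ such that, with $\kappa=c_0/\log\ell$ and $v_a(t)=1/\cosh\kappa(t-a)$,*
$$K(e^{-a})+\big\|v_a^{-1}\,G*(v_a^2\nu)\big\|_2\le c\,e^{-\kappa d(a)}\qquad(0\le a\le\ell). \tag{11}$$

**Theorem 3.** *Fix $m$. If $L\to\infty$, $N/L\to\infty$ and $N=o(L^2/\log L)$, then*
$$\log\big(C(\rho)-C_N(\rho)\big)=-\big(2\pi^2+o(1)\big)\frac NL.$$

*Proof.* Let $n=N/\ell$. Fix a small $\eta>0$, on which constants may now depend, and put $b=\eta\ell$. Call a quantity *negligible* if it is $O(\ell^{-A}e^{-An})$ for every $A$. Because $n=o(\ell/\log\ell)$, every fixed positive power of $e^{-\kappa b}$ is negligible. Define
$$\chi(t)=\frac\kappa2\int_b^{\ell-b}v_a(t)^2\,da=\frac{\tanh\kappa(t-b)-\tanh\kappa(t-\ell+b)}2 .$$
This function has the following properties.

- It is holomorphic with $|\chi|\le1$ for $|\operatorname{Im}t|\le\pi/(4\kappa)$, and $\chi\ge1/4$ on $[b,\ell-b]$.
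- It is negligible outside $J=[b/2,\ell-b/2]$, and $1-\chi$ is negligible on $J'=[2b,\ell-2b]$.
- By (11) and the Cauchy–Schwarz inequality, $G*(\chi\nu)$ is negligible in both $L^1$ and $L^2$.

*Lower bound on the loss.* Let $r=\pi/2+\eta$, and let $\phi$ be holomorphic with $|\phi|\le1$ for $|\operatorname{Im}t|\le r$. Laplace inversion of $s^{-m}\phi(-\log s)$ gives $\phi(t)=\mathbb E\,\tilde\phi(t+Y_0)$, where
$$\tilde\phi(y)=\frac{\Gamma(m)}{2\pi i}\int e^uu^{-m}\phi(y-\log u)\,du.$$
The contour consists of the rays $\arg u=\pm r$, $|u|\ge1$, joined by the unit arc through $1$. Since $r>\pi/2$, we have $|\tilde\phi|\le c$. Hence every finite signed measure $\sigma$ satisfies
$$\Big|\int\phi\,d\sigma\Big|\le c\,\|G*\sigma\|_1. \tag{12}$$

Let $P'$ be an admissible input with at most $N$ points $t_i'$, and put
$$B(t)=\prod_i\tanh^2\frac{\pi(t-t_i')}{4r}.$$
Then $|B|\le1$ on the strip, and $\int_{\mathbb R}\log B\ge-2\pi rN$ because $\int_0^\infty\log\tanh x\,dx=-\pi^2/8$. Jensen's inequality on $[b,\ell-b]$ gives
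$$\int_0^\ell\chi B\,dt\ge\frac{\ell}{c}\exp\Big(-\frac{2\pi rn}{1-2\eta}\Big).$$
By (12), $\int B\chi\,d\nu$ is negligible, so the same lower bound holds for $M\int\chi B\,dP$. On the other hand $\int\chi B\,dP'=0$. Combining (7), Pinsker's inequality, and (12) with $\phi=\chi B$, we obtain
$$C(\rho)-I(P')\ge\tfrac12\|G*(P-P')\|_1^2\ge\frac1c\exp\Big(-\frac{4\pi rn}{1-2\eta}\Big). \tag{13}$$

*Upper bound on the loss.* Write $\|\sigma\|_*^2=\int(G*\sigma)^2/(G*P)$, so that $D(f'\|f)\le\|P'-P\|_*^2$. Up to a measure bounded by a negligible multiple of $P$, the input $P$ is the sum of
$$P_1=\chi P|_J\qquad\text{and}\qquad P_2=(1-\chi)P|_{\mathbb R\setminus J'}.$$
We replace these two parts separately.

First let $1/h=(1-800\eta)n$ and
$$P_1'=\frac hM\sum_{jh\in J}\chi(jh)\,\delta_{jh}.$$
We use the trapezoidal-rule estimate [12, Theorem 5.1]. If $\phi$ is holomorphic for $|\operatorname{Im}t|\le q$, tends to zero uniformly at both ends, and has $L^1$ norm at most $A$ on horizontal lines, then
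$$\Big|h\sum_j\phi(jh)-\int\phi\Big|\le\frac{2A}{e^{2\pi q/h}-1}.$$
Taking $\phi=\chi$ and $q=\pi/(4\kappa)$ shows that the masses of $P_1'$ and $P_1$ differ negligibly. Taking $\phi(t)=\chi(t)G(y-t)$ and $q=\pi/2-\eta$ gives, up to a negligible term and uniformly in $y$,
$$M\,G*(P_1'-P_1)=-G*(\chi\nu)+O\big(e^{-2\pi(\pi/2-\eta)/h}\big).$$
Both measures are supported in $J$. By (10), the region $y\notin[0,\ell]$ therefore contributes negligibly to $\|P_1'-P_1\|_*$. Using (10) on $[0,\ell]$ and $M\ge\ell/c$, we get
$$\|P_1'-P_1\|_*^2\le c\,e^{-4\pi(\pi/2-\eta)/h}. \tag{14}$$

Next divide $[0,\ell]\setminus J'$ into at most $18\eta\ell$ blocks, on each of which $s=e^{-t}$ lies in an interval $[s_0,5s_0/4]$. Let $j_0=\lceil40n\rceil$. By Carathéodory's theorem, the part of $P_2$ in a block can be replaced by a nonnegative measure on at most $j_0+2$ of its own points, with the same integrals of
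$$1,\quad 1/s,\quad s^m,\ \dots,\ s^{m+j_0-1}.$$
Call the result $P_2'$. A point beyond $\ell$ is kept unchanged.

A block of mass $p$ contributes at least $pW_{s_0}e^{-s_0z/4}$ to $f$. Taylor's formula for $e^{-(s-s_0)z}$ shows that the replacement changes this contribution by at most
$$cp\,W_{s_0}\frac{(s_0z/4)^{j_0}}{j_0!}\le cp\,W_{s_0}\Big(\frac34\Big)^{j_0}e^{s_0z/3}.$$
Now $\int W_{s_0}e^{11s_0z/12}dz=12^m$. Summing over the blocks with $(\sum x_j)^2/\sum y_j\le\sum x_j^2/y_j$ gives
$$\|P_2'-P_2\|_*^2\le c\,(3/4)^{80n}\le c\,e^{-2\pi^2n}. \tag{15}$$

The mass of $P_1'+P_2'$ differs negligibly from $1$. On $J$, the value $e^t$ is a negligible multiple of $\rho$, so the power of $P_1'+P_2'$ also has negligible relative error. We can therefore choose negligible $\varepsilon,\varepsilon'\ge0$ such that
$$P'=(1-\varepsilon)(P_1'+P_2')+\varepsilon'\delta_{t=0}$$
is an input for which $1-\rho'/\rho$ is nonnegative and negligible. For large $L$, its number of points is at most
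$$(1-800\eta)N+18\eta\ell(40n+3)+3\le N.$$

In (7), the first term is negligible. So is the second, since $K$ vanishes on the support of $P$ and is negligible on $J$ by (11). Finally, (10) gives $\|\delta_{t=0}\|_*^2\le c\ell$. Hence (14) and (15) yield
$$C(\rho)-I(P')\le c\exp\big(-(2\pi^2-O(\eta))n\big).$$
We combine this with (13), use $\ell\sim L$, and let $\eta\to0$. ∎

Since $C_N$ is nondecreasing in $N$, Theorems 2 and 3 can be inverted.

**Corollary 2.** *Let $N_\varepsilon$ be the least $N$ with $C(\rho)-C_N(\rho)\le\varepsilon$, and let $L\to\infty$ with $m$ fixed. If $\varepsilon>0$ is fixed, then $N_\varepsilon\sim L/\Delta^{-1}(\varepsilon)$. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(L/\log L)$, then*
$$N_\varepsilon\sim\frac{L\log(1/\varepsilon)}{2\pi^2}.$$

### 4.3 Case III: SNR Just Above $\rho_N$

We return to the variable $s$. For the best $N$-point input, put $\delta(\rho)=s_N-\lambda$. Lemma 2 and the proof of Theorem 1 give $\delta(\rho_N)=0$ and $\delta'(\rho_N)>0$.

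**Theorem 4.** *Fix $m$ and $N\ge2$. As $\rho\downarrow\rho_N$,*
$$\log\big(C(\rho)-C_N(\rho)\big)\sim-\frac{\lambda_N}{\delta'(\rho_N)}\cdot\frac{\log^2(\rho-\rho_N)}{\rho-\rho_N}.$$

*Proof.* Let $\Lambda=\log(1/\delta)$ and $\varepsilon=\exp(-a\Lambda^2/\delta)$, where $a>0$ is fixed. It suffices to show that, for small $\delta$, the loss is at most $\varepsilon$ if $a<\lambda_N$ and at least $\varepsilon$ if $a>\lambda_N$.

For fixed $u>0$, (3) gives
$$K(u\delta/\Lambda)=m\Lambda\big(1-1/u+o(1)\big). \tag{16}$$
Hence $\tau\sim\delta/\Lambda$. We shall also use $\mathcal L[(z-z_0)^+](s)=\mathbb E(Z_0-sz_0)^+/s$, together with $\mathbb E(Z_0-x)^+=e^{-(1+o(1))x}$ as $x\to\infty$.

Let $a<\lambda_N$. Since $g\le e^{-s_Nz}$,
$$\log(1+\varepsilon W_\tau/f)\ge(s_N-\tau)(z-z_0)^+,\qquad z_0=\frac{-\log(\varepsilon\tau^m)}{s_N-\tau}.$$
Here $\tau z_0\sim a\Lambda/\lambda_N$. Using (3), we obtain, uniformly for $s\le\tau$,
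$$\mathcal L[\log(1+\varepsilon W_\tau/f)](s)\ge\frac{\delta^{a/\lambda_N+o(1)}}{s}\ge\frac{m\delta}s\ge-K(s).$$
On $[\tau,1]$ we have $K\ge0$. The density $\tilde f=(f+\varepsilon W_\tau)/(1+\varepsilon)$ thus satisfies $D(W_s\|\tilde f)\le\mu+m\lambda/s+\varepsilon$ on $(0,1]$. Since $I(P')\le\int D(W_s\|\tilde f)\,dP'$ for every input, (6) gives $C\le C_N+\varepsilon$.

Let $a>\lambda_N$. Choose $u\in(\lambda_N/a,1)$ and apply (8) with $r=u\delta/\Lambda$. By (16), $-K(r)\to\infty$. Once $2r^m\le w_N$, we have
$$\log(1+2\varepsilon W_r/f)\le\log2+\big(s_Nz-\log(1/\varepsilon)\big)^+.$$
The transform of the right side at $r$ is $\log2+r^{-1}\delta^{ua/\lambda_N+o(1)}=O(1)$. Also $\varepsilon/r^2\to0$. Thus (8) gives $C\ge C_N+\varepsilon$ for small $\delta$. ∎

In particular, the error of the two-point formula of [1] is smaller than every power of $\rho-\rho_2$ near the threshold. This makes the threshold hard to detect by comparing computed rates.

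## 5. Conclusions

Under an average power constraint, the best $N$-point input is the only stationary $N$-point input whenever one exists, so the root used in [1] is unique at every SNR. At high SNR, equiprobable points with geometrically spaced received powers are optimal to within $O(\log L/L)$ for every $N$. The loss to capacity has exponent $2\pi^2N/L$ for $L\ll N\ll L^2/\log L$, whatever the fixed number of antennas. We have not determined its high-SNR exponent for larger $N$.

## Appendix A

This appendix collects the zero-counting rules. The first two are classical [13, Part V]. A signed measure has at most $n$ *sign changes* if its domain splits into $n+1$ consecutive intervals, single points allowed, on each of which it has one sign.

**(Z1)** *Let $\sigma\neq0$ be a signed measure on $(0,\infty)$ with at most $n$ sign changes, whose Laplace transform converges absolutely on $(0,\infty)$. Then the transform has at most $n$ zeros there.*

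**(Z2)** *A nonzero function $\sum_iQ_i(z)e^{-s_iz}$, with distinct real $s_i$ and real polynomials $Q_i$ of degree less than $n_i$, has at most $\sum_in_i-1$ real zeros.*

**(Z3)** *Let $\sigma\ne0$ be a finite signed measure on a circle that splits into $n$ arcs, single points allowed, on each of which $\sigma$ has one sign. Then $G*\sigma$ has at most $n$ zeros on the circle. The same holds with $G(-\,\cdot)$ in place of $G$.*

*Proof.* By Rolle's theorem, an operator $d/dz+x_0$ removes at most one zero. For (Z1), take $x_0$ at a sign change. The operator multiplies the measure by $x_0-x$, which removes that sign change, and we conclude by induction. If the product is zero, the measure was a single atom, whose transform has no zero. For (Z2), take $x_0=s_i$, which lowers $n_i$ by one.

For (Z3), $G*\sigma$ is analytic, and it is nonzero because the Fourier transform of $G$ has no real zero. Suppose it has $n'$ zeros. Writing $G^{(m)}$ for $G$, we have
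$$(m-d/dy)\,G^{(m)}=m\,G^{(m+1)}.$$
This operator lowers the order of each zero by one and creates a sign change between consecutive zeros. After finitely many steps, some $G^{(m')}*\sigma$ therefore changes sign at least $n'$ times per period.

Lift $\sigma$ to the line and keep only $q$ periods. The convolution with $G^{(m')}$ still has at least $n'(q-O(1))$ sign changes. It is also a positive function times a Laplace transform in $e^y$, so it has at most $nq$ zeros by (Z1). Letting $q\to\infty$ gives $n'\le n$. Reflection gives the last claim. ∎

## Appendix B

This appendix proves Lemma 2. Dots denote derivatives in a direction $(\dot\xi,\dot\lambda)$, with $\dot s_1=0$.

If $\lambda\ge s_N$, then $K''(s_i)>0$ for $i\ge2$ by Lemma 1. Differentiating twice and using (5) gives
$$-\dot\xi^{\mathsf T}\mathbf H\dot\xi=\int\frac{\dot f^2}{f}\,dz+\sum_{i\ge2}p_iK''(s_i)\dot s_i^2.$$
This is positive for $\dot\xi\ne0$, since the functions $e^{-s_iz}$ and $ze^{-s_iz}$ are linearly independent.

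For the remaining claims, suppose that $\mathbf H\dot\xi=m\dot\lambda\nabla\rho$. This is the linearisation of (5), so
$$\dot K(s_i)=0\quad(i\ge1),\qquad \dot K'(s_i)=-K''(s_i)\dot s_i\quad(i\ge2).$$
At a zero of $K$ of order $j\le3$, the function $\dot K$ thus vanishes to order at least $j-1$. Hence $u=-\dot K/(sK')$ extends continuously to each zero of $K$, and $u(s_i)=\dot s_i/s_i$ unless $s_i=\tau$.

For real $\theta$, put $\psi_\theta=\dot K+\theta sK'=-(u-\theta)sK'$. By (2), $\psi_\theta=\mathcal L[\dot k-\theta zk']=\mathcal L[q_\theta/g]$, where
$$q_\theta(z)=\sum_i(a_i-b_iz)e^{-s_iz},\qquad b_i=w_i\big[\dot s_i-\dot\lambda-\theta(s_i-\lambda)\big],$$
for some constants $a_i$. We compare two counts.

*Upper count.* If $q_\theta\ne0$ and $j$ of the $b_i$ vanish, then $\psi_\theta$ has at most $2N-1-j$ zeros, by (Z2) and (Z1).

*Lower count.* Suppose $K$ has $n$ zeros and $u>\theta$ at each of them. Between consecutive distinct zeros of $K$, the ratio $\psi_\theta/K$ runs from $-\infty$ to $+\infty$, so it vanishes somewhere. At a zero of order $j$, the function $\psi_\theta$ vanishes to order $j-1$. Thus $\psi_\theta$ has at least $n-1$ zeros in the closed interval spanned by the zeros of $K$.

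*Nonsingularity for $\lambda<s_N$.* Let $\dot\lambda=0$. Changing the sign of $\dot\xi$ if necessary, assume $u(\tau)\ge0$. Take
$$\theta=\min_i\frac{\dot s_i}{s_i-\lambda}\le0.$$
Then some $b_i$ vanishes. Also $\dot s_i\ge\theta(s_i-\lambda)\ge\theta s_i$ for all $i$, so $u\ge\theta$ at every zero of $K$.

Apply the lower count to $\theta'<\theta$ and let $\theta'\uparrow\theta$. By Hurwitz's theorem, $\psi_\theta$ has at least $2N-1$ zeros or vanishes identically. The upper count forces $q_\theta=0$. Then $0=\psi_\theta(1)=\theta K'(1)$, so $\theta=0$. Now $q_0=0$ means $\dot f=-\dot\mu f$. Integrating gives $\dot\mu=0$, so $\dot f=0$ and $\dot\xi=0$.

*The critical case $\lambda=s_N$.* Let $\dot\lambda=1$, and suppose that $\dot s_N\ge1$. Then $b_N\ge0$ for every $\theta$. Take
$$\theta=\min_{i<N}\frac{\dot s_i-1}{s_i-\lambda}<0.$$
Some $b_i$ with $i<N$ vanishes, and $\dot s_i>\theta s_i$ for all $i$. Thus $\psi_\theta$ has at least $2N-2$ zeros in $[s_N,1]$, and it is positive just to the left of $s_N$.

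If $b_N=0$, this contradicts the upper count $2N-3$. If $b_N>0$, then
$$\psi_\theta(s)=-\frac{mb_N}{w_Ns}+O(1)\to-\infty\qquad(s\to0).$$
This gives one more zero and contradicts the upper count $2N-2$. Hence $\dot s_N<1$. ∎

## Appendix C

This appendix proves Lemma 5. Put $U(t)=\mathbb E\log\Phi(t+Y_0)$. By (2),
$$K(e^{-t})=U(t)+me^{t-\ell}.$$
This function is nonnegative for $t\ge0$ and vanishes at the mass points. By (6) and Theorem 2, $\lambda\rho\le C(\rho)\le L$ for large $\rho$. Thus $\ell\ge L-O(\log L)$.

*Bounds on $\Phi$.* If a unit interval $J$ contains a mass point $t_i$, then
$$\Phi(y)\ge MP(J)\min_{|x|\le1}G(y-t_i+x).$$
Since $U(t_i)\le0$, this gives $MP(J)\le c$. Consequently $\Phi\le c$ and $M\le c\ell$, and $\nu$ has variation at most $c$ on every unit interval.

For $0\le t\le\ell$, Jensen's inequality gives $\mathbb E\,\Phi(t+Y_0)\ge e^{U(t)}\ge e^{-m}$. For a large fixed $R$, the mass points farther than $R$ from $t$ contribute at most $e^{-m}/2$ to this expectation. Hence $MP([t-R,t+R])\ge1/c$. This proves (10) and $M\ge\ell/c$. At $t=\ell$ it also gives $1+\rho\ge e^\ell/(c\ell)$, so $\ell=L+O(\log L)$.

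*A weighted inequality.* Let $\kappa\le1/4$ and $v=v_a$, and put
$$\epsilon=e^{-\kappa d(a)},\qquad \sigma=v^2\nu,\qquad F_1=v\,(G*\nu),\qquad F_2=v^{-1}(G*\sigma).$$
We have $v(t)^2\le4\epsilon^2e^{2\kappa d(t)}$ on $\mathbb R$. Also $\int K(e^{-t})\,d\sigma\le0$, because $K$ is nonnegative and vanishes at the mass points. Since $e^{t-\ell}\le e^{-d(t)}$, it follows that
$$\int(\log\Phi)\,(G*\sigma)\,dy=\int U\,d\sigma\le c\epsilon^2.$$

For $y<0$ we have $|G*\sigma|\le c\epsilon^2e^{my}$, and for $y>\ell$ we have $|G*\sigma|\le c\epsilon^2\exp(-e^{y-\ell}/2)$. By (10), these regions contribute $O(\epsilon^2)$. On the whole line,
$$|\Phi-1-G*\nu|\le c\min(1,e^{-d(y)}),\qquad |G*\sigma|\le cv^2. \tag{17}$$
On $[0,\ell]$ we can write $\log\Phi=u\,(\Phi-1)$ with $1/c\le u\le c$. Therefore
$$\int_0^\ell uF_1F_2\,dy\le c\epsilon^2,\qquad \int_{\mathbb R\setminus[0,\ell]}F_1^2\,dy\le c\epsilon^2, \tag{18}$$
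where the second bound uses $v^2\le4\epsilon^2$ outside $[0,\ell]$. The constants do not depend on $\kappa$.

*Comparison of $F_1$ and $F_2$.* Translate $a$ to $0$, and write $G_x(y)=e^{-xy}G(y)$ and $\sigma_\pm=e^{\pm\kappa t}\sigma$. Expanding $\nu=\cosh^2(\kappa t)\,\sigma$ in exponentials gives
$$|F_1-F_2|\le\frac12\sum_\pm\big|(G_{\pm\kappa}-G_{\mp\kappa})*\sigma_\pm\big|,\qquad |G_{\mp\kappa}*\sigma_\pm|\le2|F_2|.$$
The Fourier transform of $G_x$ is $\Gamma(m-x+i\omega)/\Gamma(m)$. By Stirling's formula, the transforms for $x=\pm\kappa$ are $O(e^{-|\omega|})$, and their ratio is $\exp O(\kappa\log(2+|\omega|))$.

Let $\theta>0$. If $c_0$ is small and $\kappa=c_0/\log\ell$, this ratio and its inverse are within $\theta/2$ of $1$ for $|\omega|\le2\ell$. The measures $\sigma_\pm$ have total variation $O(\ell)$, which controls the remaining frequencies. Plancherel's theorem now gives
$$\|F_1-F_2\|_2\le\theta\|F_2\|_2+e^{-\ell}.$$
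Inserting this in (18), with $\theta$ a sufficiently small constant, we obtain $\|F_1\|_2+\|F_2\|_2\le c\epsilon$.

Finally, $\log\Phi\le\Phi-1$, (17) and the Cauchy–Schwarz inequality give
$$K(e^{-a})\le me^{a-\ell}+\mathbb E\big[\Phi(a+Y_0)-1\big]\le c\|F_1\|_2+ce^{-d(a)/2}\le c\epsilon.$$
This proves (11). ∎
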